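# Storage Against Iterations: the Limits of Basis Preconditioning in Interior Point Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far basis factorisations and stored information can accelerate the iterative solution of interior point Newton systems. The $m\times n$ constraint matrix is treated as a black box, and arithmetic is exact. A solver may multiply by the matrix or its transpose and may solve with any basis matrix, changing basis free of charge. It also receives $M$ bits prepared before the right-hand side is known.

Let $n=2m$, $\epsilon\le 1/2$ and $\Lambda=m\log(1/\epsilon)$. Suppose that $M$ is at least a large multiple of $m$ and that $M+\Lambda$ is at most a small multiple of $m^2$. We prove that the worst-case number of products and solves needed to reduce the residual by a factor $\epsilon$ is, up to constant factors,
$$\frac{\Lambda}{\sqrt{M+\Lambda}} .$$
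The same holds for every $n\ge 2m$ when $\epsilon\le 1/n$ and $M$ is at least a large multiple of $m\log n$. The upper bound is attained by conjugate gradients with a single basis, bordered by $O(\sqrt M)$ columns. The lower bound holds for every adaptive randomised algorithm, on a dense random matrix. It also shows that, in this model and without stored information, a random box-constrained linear program requires $\Omega(\sqrt m)$ products and solves, whatever pivoting or interior point strategy is used.

## 1 Introduction

We consider interior point methods for the linear program
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge 0,$$
where $A\in\mathbb R^{m\times n}$ has full row rank. Most of their work goes into the Newton system
$$\begin{bmatrix}\Theta^{-1}&A^T\\ A&0\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix},\tag{1}$$
in which $\Theta$ is a positive diagonal matrix, or into the equivalent normal equations with matrix $A\Theta A^T$.

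Following Oliveira and Sorensen [17], Al-Jeiroudi, Gondzio and Hall [1] precondition (1) with a basis matrix $B$, a nonsingular $m\times m$ submatrix of $A$. In their experiments the factors of $B$ typically need one or two orders of magnitude less storage than the Cholesky factor. The price is tens or hundreds of preconditioned conjugate gradient (PCG) iterations. They show that the preconditioned eigenvalues lie in an interval $[1,\lambda_{\max}]$, and ask how $B$ and the corresponding block $\Theta_B$ should be chosen to keep $\lambda_{\max}$ small.

A wider question lies behind this one. How many iterations must be paid for a given saving in storage? Could the price be lowered by using many bases, by adding some other stored preconditioner, or by abandoning PCG altogether?

Several upper bounds are known. Monteiro, O'Neal and Tsuchiya [15] bound the condition number for the maximum weight basis by a quantity depending on $A$ but not on $\Theta$. Bases of locally maximal volume, used by Schork and Gondzio [19], give $O(mn)$. A conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [12] would give $n$ for the best basis. Jambulapati and Sidford [13] show that $m+O(r)$ reweighted columns suffice for condition number $O(m^2/r^2)$. Stored preconditioners of other kinds include partial Cholesky factors [11], sketches [7] and Nyström approximations [8].

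Lower bounds against arbitrary algorithms are known when a matrix is accessed through products [5, 10, 20, 21]. These do not cover solves with submatrices of the algorithm's choice, each of which can be worth $m$ products. Nor do they allow for stored information.

In this paper we answer the wider question, up to constant factors, for methods that access $A$ only through products and basis solves. In the range specified in Theorem 1, the number of such operations needed at fixed accuracy is of order $m/\sqrt M$, where $M$ is the number of stored bits. One end of this range corresponds to storing a basis, with $M\approx m$ and $\sqrt m$ iterations. The other corresponds to a dense factorisation, with $M\approx m^2$ and a bounded number of iterations. Throughout the range, PCG with one bordered basis is optimal.

The main contribution is the lower bound. Its key step is to show that, for a random matrix, the answer to the $j$th operation differs from a uniformly random direction by only $O(j)$ bits of information, however the bases have been chosen. The upper bound is assembled from known tools and is close in spirit to [13].

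The result is a black-box statement. The hard matrices are dense, and methods that inspect the entries of $A$ while solving fall outside it. Arithmetic is exact, and the time spent preparing the stored bits is not counted.

Section 2 sets out the model and the main theorem. Section 3 constructs the preconditioner, and Section 4 analyses its spectrum and proves the upper bound. Section 5 examines what a basis solve reveals, and Section 6 deduces the lower bound. Section 7 gives consequences for preconditioners and for linear programming, and Section 8 concludes.

## 2 Basis methods for the Newton system

One solve with a basis matrix reduces (1) to the case $g=0$, as the starting point in [1] does. We assume this from now on. A pair $(\Delta x,\Delta y)$ is an *$\epsilon$-solution* if
$$A\Delta x=0,\qquad \|\Theta^{1/2}(f-\Theta^{-1}\Delta x-A^T\Delta y)\|\le\epsilon\,\|\Theta^{1/2}f\|.\tag{2}$$
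This is a scaled form of the stopping rule in [1], where the second block of the residual is also kept at zero.

Put $F=A\Theta^{1/2}$ and $h=\Theta^{1/2}f$, and let $W$ be the row space of $F$. With $u=F^T\Delta y$ and $v=\Theta^{-1/2}\Delta x$, condition (2) reads
$$u\in W,\qquad v\in W^\perp,\qquad \|h-u-v\|\le\epsilon\|h\|.\tag{3}$$
We write $\Pi_X$ for the orthogonal projector onto a subspace $X$. Norms are Euclidean or spectral unless marked otherwise, and logarithms are natural.

A *basis operation* is the evaluation of one of
$$Ax,\qquad A^Ty,\qquad B^{-1}z,\qquad B^{-T}z .$$
The caller chooses the vector and the $m$ columns forming $B$. These may change from one operation to the next. If $B$ is singular, the caller is told so.

An *$(M,k)$-method* has two parts.

- A *preprocessor* sees $A$ and $\Theta$ and writes a string of $M$ bits.
- A *solver* receives the string, $\Theta$ and $f$. It performs at most $k$ basis operations, chosen adaptively, and returns $(\Delta x,\Delta y)$.

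Both parts may be randomised and may share random numbers. All other computation is free, and the solver has unlimited workspace. The string may hold a list of bases, modified weights, an incomplete factorisation, or vectors recycled from earlier right-hand sides.

Let $k^*(m,n,M,\epsilon)$ be the least $k$ for which some $(M,k)$-method returns an $\epsilon$-solution with probability at least $1/2$, for every $A$, $\Theta$ and $f$.

**Theorem 1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\epsilon>0$ and $\Lambda=m\log(1/\epsilon)$. Suppose that $M+\Lambda\le c_0m^2$ and that either*

*(i) $n=2m$, $\epsilon\le1/2$ and $M\ge C_0m$, or*

*(ii) $n\ge2m$, $\epsilon\le1/n$ and $M\ge C_0m\log n$.*

*Then*
$$\frac1{C_0}\,\frac{\Lambda}{\sqrt{M+\Lambda}}\ \le\ k^*(m,n,M,\epsilon)\ \le\ C_0\,\frac{\Lambda}{\sqrt{M+\Lambda}} .$$
*The upper bound is attained by a deterministic method.*

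## 3 A bordered basis preconditioner

### 3.1 Choosing the columns

We use the following theorem of Cohen, Nelson and Woodruff [9], which extends that of Batson, Spielman and Srivastava [3]. Suppose that $\sum_j v_jv_j^T\preceq I$ and $\sum_j\|v_j\|^2\le d$, with $d\ge1$. Then there are weights $\rho_j\ge0$, of which $O(d)$ are nonzero, such that $\|\sum_j(\rho_j-1)v_jv_j^T\|\le1/4$. We need a version in which the weights are cheap to store.

**Lemma 2** *Let $H_0\succeq0$, and let $H_1=H_0+\sum_j g_jg_j^T$ be positive definite, where the sum has at most $n$ terms. Suppose that $\sum_j g_j^TH_1^{-1}g_j\le d$, with $d\ge1$. Then there are a set $J$ of $O(d)$ indices and powers of two $\rho_j\in[1,10n]$ such that*
$$\tfrac12H_1\preceq H_0+\sum_{j\in J}\rho_jg_jg_j^T\preceq4H_1 .$$

**Proof** Put $v_j=H_1^{-1/2}g_j$ and discard the vectors with $\|v_j\|^2<1/(4n)$. This changes $\sum v_jv_j^T$ by at most $1/4$ in norm. Applying the quoted theorem to the remaining vectors gives weights that satisfy the lower bound.

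These weights obey $\rho_j\|v_j\|^2\le5/4$, so $\rho_j\le5n$. Replace each nonzero weight by the least power of two that is at least $\max(1,\rho_j)$. The new weight is at most $10n$ and at most $2\rho_j+1$. The weighted matrix is therefore bounded above by
$$H_0+2\Big(\sum_j g_jg_j^T+\tfrac14H_1\Big)+\sum_j g_jg_j^T\preceq4H_1 .\qquad\square$$

The construction has three steps.

*First*, if $n=2m$, put $G=F$. Otherwise apply Lemma 2 to the columns of $F$, with $H_0=0$ and $d=m$. Let $G$ consist of the selected columns, multiplied by $\sqrt{\rho_j}$. In both cases $G$ has $n_1=O(m)$ columns, and $\frac12FF^T\preceq GG^T\preceq4FF^T$.

*Second*, partition $G=[G_B,G_N]$ so that $|\det G_B|$ is as large as possible. Define
$$T=G_B^{-1}G_N,\qquad H=G_B^{-1}FF^TG_B^{-T}.$$
Then
$$\tfrac14(I+TT^T)\preceq H\preceq2(I+TT^T).\tag{4}$$
Fix a parameter $r\in[1,m]$ and put $\lambda=(n_1/r)^2\ge1$.

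**Lemma 3** *Every minor of $T$ has absolute value at most one, and $\log\det(I+TT^T/\lambda)\le r$.*

**Proof** Up to sign, a minor of $T$ is the determinant of an $m\times m$ submatrix of $G$ divided by $\det G_B$. This gives the first claim. By the Cauchy–Binet formula,
$$\det(I+TT^T/\lambda)\le\sum_{i\ge0}\binom mi\binom{n_1-m}i\lambda^{-i}\le\sum_{i\ge0}\frac{(r/2)^{2i}}{(i!)^2}\le e^{r},$$
where we used $m(n_1-m)\le n_1^2/4$. □

*Third*, since $t/(1+t)\le\log(1+t)$, Lemma 3 gives $\operatorname{tr}\big((\lambda I+TT^T)^{-1}TT^T\big)\le r$. Apply Lemma 2 to the columns of $T$, with $H_0=\lambda I$. Let $Y$ consist of the $r_1=O(r)$ selected columns, multiplied by $\sqrt{\rho_j/\lambda}$. Then
$$\tfrac12(I+TT^T/\lambda)\preceq I+YY^T\preceq4(I+TT^T/\lambda).\tag{5}$$

The preconditioner for the normal equations is
$$P=G_B(I+YY^T)G_B^T .$$
It is the normal matrix of one reweighted basis bordered by $r_1$ further columns of $A$.

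### 3.2 Solving equations with P

We have $(I+YY^T)^{-1}=I-YZ^{-1}Y^T$, where $Z=I+Y^TY$ has order $r_1$. Apart from indices and weights, only $Z$ has to be stored. A bounded number of bits per entry is enough on average.

**Lemma 4** *There is a matrix $\tilde Z$, described by $O(r^2)$ bits, such that*
$$(I+YY^T)^{-1}\preceq I-Y\tilde Z^{-1}Y^T\preceq2(I+YY^T)^{-1}.\tag{6}$$

**Proof** It suffices to arrange that $Z\preceq\tilde Z\preceq Z+I$, because
$$I-Y(Z+I)^{-1}Y^T=(I+\tfrac12YY^T)^{-1}\preceq 2(I+YY^T)^{-1}.$$

For $a=0,1,\dots$, let $\nu_a$ be the number of eigenvalues of $Y^TY$ in $(4^{a-1},4^a]$. Write the corresponding part of $Y^TY$ as $D_aD_a^T$, where $D_a$ is $r_1\times\nu_a$ and $\|D_a\|\le2^a$. The omitted part has norm at most $1/4$.

By (5) and Lemma 3, $\log\det Z\le r_1\log4+r$. Hence $\sum_a(a+1)\nu_a=O(r)$.

The ball of radius $2^a$ in the space of $r_1\times\nu_a$ matrices contains a $4^{-a}/16$-net with at most $(1+32\cdot8^a)^{r_1\nu_a}$ points. Fix such nets in advance, and let $\tilde D_a$ be the point nearest to $D_a$. The numbers $\nu_a$ and the matrices $\tilde D_a$ are specified by $O\big(r\sum_a(a+1)\nu_a+r\big)=O(r^2)$ bits.

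Since $\|D_aD_a^T-\tilde D_a\tilde D_a^T\|\le2^{-a}/8$, the sum $\sum_a\tilde D_a\tilde D_a^T$ is within $1/2$ of $Y^TY$. Thus $\tilde Z=\frac32I+\sum_a\tilde D_a\tilde D_a^T$ has the required property. □

We use $\tilde P^{-1}=G_B^{-T}(I-Y\tilde Z^{-1}Y^T)G_B^{-1}$ in place of $P^{-1}$. Given the stored data, it can be applied with $O(1)$ basis operations.

The description of $G$ and its partition takes $O(m\log n)$ bits, or just $2m$ bits when $n=2m$. The border takes a further $O(r\log n+r^2)$ bits.

## 4 Spectral analysis and the convergence of PCG

**Theorem 5** *(a) With the preconditioner $G_BG_B^T$, all preconditioned eigenvalues of $FF^T$ are at least $1/4$, and at most $2r$ of them exceed $4\lambda$.*

*(b) With the preconditioner $\tilde P$, the condition number is at most $128\lambda=O(m^2/r^2)$.*

**Proof** In (a) the eigenvalues are those of $H$. By Lemma 3, at most $r/\log2\le2r$ eigenvalues of $TT^T$ exceed $\lambda$. The claim now follows from (4).

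For (b), combine (4), the inequalities
$$I+TT^T/\lambda\preceq I+TT^T\preceq\lambda(I+TT^T/\lambda),$$
(5) and (6). These contribute the factors $8$, $\lambda$, $8$ and $2$ respectively. □

Apply PCG to $FF^Ty=Fh$, starting from zero. The energy norm of the error is $\|F^Ty-\Pi_Wh\|$. Suppose that we require
$$\|F^Ty-\Pi_Wh\|\le\eta\,\|\Pi_Wh\|,\qquad\eta\le1/2.\tag{7}$$
In case (b), the Chebyshev bound gives $O((m/r)\log(1/\eta))$ iterations.

In case (a), multiply the Chebyshev polynomial for $[1/4,4\lambda]$ by a factor $1-t/\lambda_i$ for each larger eigenvalue $\lambda_i$, as in [2, 22]. These factors have modulus at most one on the interval. This gives $O(r+(m/r)\log(1/\eta))$ iterations.

**Proof of the upper bound in Theorem 1** We will take $\log(1/\eta)=O(\log(1/\epsilon))$.

If $M\ge\Lambda$, use $\tilde P$ with $r$ equal to a small constant multiple of $\sqrt M$. When $C_0$ is large enough, $r\ge1$ and the stored data fit into $M$ bits. In case (i) this uses $r\log n\le r^2+\log^2n=O(r^2+m)$. Then (7) is reached after $O(\Lambda/\sqrt M)$ operations.

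If $M<\Lambda$, use the basis alone and take $r=\sqrt\Lambda\le m$ in the analysis. Then (7) is reached after $O(\sqrt\Lambda)$ operations. In both cases the count is $O(\Lambda/\sqrt{M+\Lambda})$.

It remains to produce the vector $v$ in (3). Put $u=F^Ty$.

In case (i), $F=G_B[I,T]$, so the rows of $F'=[-T^T,I]$ span $W^\perp$. Products with $F'$ and its transpose cost two basis operations. The construction applies to $F'$ with $T^T$ in place of $T$. Running it for both $F$ and $F'$ with $\eta=\epsilon$ gives $u\in W$ and $v\in W^\perp$ with
$$\|h-u-v\|^2=\|\Pi_Wh-u\|^2+\|\Pi_{W^\perp}h-v\|^2\le\epsilon^2\|h\|^2 .$$

In case (ii), let $F_B$ be the columns of $F$ corresponding to $G_B$. Let $d$ be the vector supported on those columns with $d_B=F_B^{-1}F(h-u)$. Then $v=h-u-d$ lies in $W^\perp$, and
$$\|h-u-v\|=\|d\|\le\|F_B^{-1}F\|\,\|\Pi_Wh-u\|.$$
The weights are at most $10n$ and the entries of $T$ are at most one in modulus. So (4) gives $\|F_B^{-1}F\|^2\le20n(1+n^2)$. It suffices to take $\eta=\epsilon/(7n^{3/2})$, and $\log(1/\eta)=O(\log(1/\epsilon))$ because $\epsilon\le1/n$. □

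## 5 What a basis solve reveals

For the lower bound we take $\Theta=I$ and choose $W$ uniformly among the $m$-dimensional subspaces of $\mathbb R^n$. Almost surely there is a unique matrix of the form $A=[I,T_0]$ with row space $W$. We call it *the random matrix*, and put $p=\min(m,n-m)$.

After a product with a Gaussian matrix, the unexplored part of the matrix is again Gaussian. The analogous property, on which [5] relies, fails for solves: each solve multiplies the conditional density by a determinant. We therefore work with a family of distributions that is closed under this change.

### 5.1 Random subspaces of bounded degree

Let $E$ be a Euclidean space and $X\subset E$ a subspace of dimension $a$. Let $\omega(X)$ be the exterior product of an orthonormal basis of $X$, which is defined up to sign. We say that a random subspace $X$ has *degree $j$* if its density with respect to the uniform distribution is proportional to
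$$\prod_{i=1}^j|\phi_i(\omega(X))|$$
for some nonzero linear functionals $\phi_1,\dots,\phi_j$. Degree zero means uniform.

If $X$ has degree $j$, then so does its orthogonal complement in $E$. Indeed, the Hodge star is a linear isomorphism taking $\omega(X)$ to $\pm\omega(X^\perp)$.

Below, $L^q$ norms on a sphere refer to the uniform probability measure.

**Lemma 6** *Let $X\subset E$ have dimension $a\ge2$ and degree $j$. Let $L\subset E$ be a fixed subspace of codimension $a-1$, and let $w$ be a unit vector, with random sign, spanning the line $X\cap L$. Then:*

*(a) given $w$, the subspace $X\cap w^\perp$ of $E\cap w^\perp$ has degree $j+1$;*

*(b) the density of $w$ on the unit sphere of $L$ has $L^2$ norm at most $3^j$.*

**Proof** We begin with uniform $X$. The calculation is of Blaschke–Petkantschin type; compare [18].

Represent $X$ as the row space of a standard Gaussian matrix $[\Gamma_1,\Gamma_2]$ with $a$ rows. Here $\Gamma_1$ holds the $a-1$ coordinates in $L^\perp$, and $\Gamma_2$ holds those in $L$. Multiply on the left by an orthogonal matrix, chosen uniformly among those that make the first row of $\Gamma_1$ zero. The transformed $\Gamma_2$ is still standard Gaussian and is independent of the transformed $\Gamma_1$. In particular, the first row is now a standard Gaussian vector in $L$, independent of the other rows.

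Let $\Gamma$ be the square matrix formed by the other $a-1$ rows of the transformed $\Gamma_1$. Its distribution is invariant under left multiplication by orthogonal matrices, and $\Gamma^T\Gamma=\Gamma_1^T\Gamma_1$ is Wishart with $a$ degrees of freedom. For a square standard Gaussian matrix the same holds with $a-1$ degrees of freedom. The ratio of these two Wishart densities is proportional to the square root of the determinant [16]. Hence $\Gamma$ has the Gaussian density multiplied by a constant times $|\det\Gamma|$.

It follows that $X=\operatorname{span}(w,g_2,\dots,g_a)$, where $w$ is uniform on the sphere of $L$ and is independent of the $g_i$. The $g_i$ have the standard Gaussian density on $E$, multiplied by a constant times $|\psi(g_2\wedge\dots\wedge g_a)|$. Here $\psi$ is the determinant of the coordinates in $L^\perp$.

Projecting the $g_i$ onto $w^\perp$ changes neither $\psi$ nor $X$. Moreover, the span of independent standard Gaussian vectors is uniform and is independent of the volume of the parallelepiped they generate. So, given $w$, the subspace $X'=X\cap w^\perp$ has density proportional to $|\psi(\omega(X'))|$. By symmetry, the normalising constant does not depend on $w$.

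Now let $X$ have degree $j$. Since $\omega(X)=\pm w\wedge\omega(X')$, the joint density of $(w,X')$ is proportional to
$$|\psi(\omega(X'))|\ \prod_{i=1}^j|\phi_i(w\wedge\omega(X'))| .$$
This proves (a).

To integrate out $X'$, let $\gamma=g_2\wedge\dots\wedge g_a$, where the $g_i$ are now independent standard Gaussian vectors in $E$. Using the independence of span and volume again, we find that the density of $w$ is proportional to
$$\sigma(w)=\mathbb E_\gamma\big[\,|\psi(\gamma)|\,|\pi_\gamma(w)|\,\big],\qquad \pi_\gamma(w)=\prod_{i=1}^j\phi_i(w\wedge\gamma).$$
Each $\pi_\gamma$ is a homogeneous polynomial of degree $j$ in $w$.

Under Gaussian measure, a polynomial $\pi$ of degree $j$ satisfies the hypercontractive inequality $\|\pi\|_4\le3^{j/2}\|\pi\|_2$ [14]. Together with Hölder's inequality $\|\pi\|_2\le\|\pi\|_1^{1/3}\|\pi\|_4^{2/3}$, this gives $\|\pi\|_2\le3^j\|\pi\|_1$. For homogeneous $\pi$ the same bound holds on the sphere, because the radial factor separates and its $L^2$ norm is at least its $L^1$ norm.

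Minkowski's inequality now gives
$$\|\sigma\|_2\le\mathbb E_\gamma\big[|\psi(\gamma)|\,\|\pi_\gamma\|_2\big]\le3^j\,\mathbb E_\gamma\big[|\psi(\gamma)|\,\|\pi_\gamma\|_1\big]=3^j\|\sigma\|_1,$$
which proves (b). □

### 5.2 The unexplored space

We now allow the solver somewhat more than in Section 2. It may solve with $AQ$ or $(AQ)^T$ for any $n\times m$ matrix $Q$ of rank $m$, not only for a selection of columns.

Let $Q_0$ consist of the first $m$ columns of the identity, so that $AQ_0=I$. Each operation amounts to intersecting $W$ or $W^\perp$ with a known affine space of complementary dimension.

| Operation | Point requested |
|---|---|
| $A^Ty$ | $u=A^Ty$, the point of $W$ with $Q_0^Tu=y$ |
| $y=(AQ)^{-T}z$ | $u=A^Ty$, the point of $W$ with $Q^Tu=z$ |
| $Ax$ | $x-Q_0Ax$, the point of $W^\perp$ in $x+\operatorname{range}Q_0$ |
| $\xi=(AQ)^{-1}z$ | $Q\xi-Q_0z$, the point of $W^\perp$ in $-Q_0z+\operatorname{range}Q$ |

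In each case the requested point determines the result of the operation, so we may take the point itself as the answer. The matrix $AQ$ is singular exactly when the intersection is not transversal.

Let $U\subset W$ and $V\subset W^\perp$ be the spans of the points returned so far. We call $E=(U+V)^\perp$ the *unexplored space*.

**Lemma 7** *Let a deterministic algorithm perform at most $p/4$ operations on the random matrix. Condition on the first $j$ answers. Then the next operation does one of the following.*

*(a) It almost surely leaves $E$ unchanged.*

*(b) It replaces $E$ by $E\cap w^\perp$. Here $w$ lies on the unit sphere of a known subspace $L\subset E$ with $\dim L\ge3p/4$, and its density on that sphere has $L^2$ norm at most $3^j$.*

**Proof** We show by induction that, given the first $j$ answers, $W=U\oplus X$, where $X\subset E$ has degree at most $j$. This holds for $j=0$. Since degrees are preserved by taking complements, it suffices to treat a request for the point of $W$ in $z+N$, where $\dim N=n-m$.

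We have $U\subset W\subset V^\perp$. If $N\cap U\ne\{0\}$ or $N+V^\perp\ne\mathbb R^n$, the intersection is certainly not transversal, and the answer carries no information.

Otherwise $\Pi_E$ maps $(z+N)\cap V^\perp$ bijectively onto an affine space $z'+N'\subset E$, and
$$\dim N'=n-m-\dim V=\dim E-\dim X .$$
A vector of $V^\perp$ lies in $W$ exactly when its projection onto $E$ lies in $X$. Since $X$ has a density, it is almost surely transversal to $N'$. The answer is then equivalent to the point $X\cap(z'+N')$.

If $z'\in N'$, this point is zero. The answer then lies in $U$ and carries no information. If $z'\notin N'$, put $L=N'+\mathbb Rz'$. The answer is equivalent to the line $X\cap L$, and that line is added to $U$. Lemma 6 gives both the bound on the density and the induction step.

Finally, $\dim X\ge m-j\ge2$ and $\dim L=n-m-\dim V+1\ge3p/4$. For a request concerning $W^\perp$, the roles of $m$ and $n-m$ are interchanged. □

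## 6 The lower bound

In this section $0<\epsilon<1$ and $\Lambda=p\log(1/\epsilon)$. This agrees with the earlier notation when $n\ge2m$. We first bound the probability of making progress on several right-hand sides at once.

**Lemma 8** *Let $h_1,\dots,h_r$ be fixed orthonormal vectors. Let a deterministic algorithm perform at most $K$ operations on the random matrix, where $2r\le K\le p/4$. Let $E$ be the final unexplored space. Then*
$$\Pr\big[\ \|\Pi_Eh_i\|\le\epsilon\text{ for at least }r/4\text{ indices }i\ \big]\le\exp\big(K^2-r\Lambda/32\big).$$

**Proof** Put $C=[h_1,\dots,h_r]$ and follow the quantity
$$D=\det(C^T\Pi_EC),$$
which is initially one. Replacing $E$ by $E\cap w^\perp$ multiplies $D$ by $1-\|\Pi_{\mathcal C}w\|^2$, where $\mathcal C$ is the range of $\Pi_EC$.

Consider an operation of type (b) in Lemma 7, and let $\alpha=\lceil r/2\rceil$. Choose a subspace $L'\subset L$ of dimension $2\alpha$ containing $\Pi_L\mathcal C$. Then
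$$\|\Pi_{\mathcal C}w\|^2\le\zeta:=\|\Pi_{L'}w\|^2\qquad\text{for }w\in L.$$
If $w$ were uniform on the sphere of $L$, then $\zeta$ would have the beta distribution with parameters $\alpha$ and $\beta=\frac12\dim L-\alpha$. Since $\alpha\le r\le p/8$, we have $\beta\ge p/4$. Consequently
$$\mathbb E_{\rm unif}(1-\zeta)^{-p/8}=\prod_{i=0}^{\alpha-1}\frac{\beta+i}{\beta+i-p/8}\le2^r .$$

By Lemma 7 and the Cauchy–Schwarz inequality, operation number $j+1$ multiplies $D^{-p/16}$ by a factor whose conditional expectation is at most $3^j2^{r/2}$. This is also true of an operation of type (a). Since $r\le K/2$, at the end we have
$$\mathbb E\,D^{-p/16}\le3^{K(K-1)/2}\,2^{rK/2}\le e^{K^2}.$$

Hadamard's inequality gives $D\le\prod_i\|\Pi_Eh_i\|^2$. On the event in question, therefore, $D\le\epsilon^{r/2}$ and $D^{-p/16}\ge e^{r\Lambda/32}$. Markov's inequality completes the proof. □

To account for the stored bits, we run the solver on so many right-hand sides that their number outweighs a union bound over all strings. This is a standard device in time–space and data structure lower bounds; see [4, 6].

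**Theorem 9** *Put $R=\Lambda+64(M+2)$ and suppose that $R\le4p^2$. Let $A$ be the random matrix, let $\Theta=I$, and let $f$ be uniform on the unit sphere and independent of $A$. If an $(M,k)$-method returns an $\epsilon$-solution with probability at least $1/2$, then*
$$k+2\ \ge\ \frac{\Lambda}{8\sqrt R}.$$

**Proof** Put
$$r=\lceil64(M+2)/\Lambda\rceil\le R/\Lambda,\qquad K=r(k+2).$$
If $K>p/4$, then $k+2>p\Lambda/(4R)\ge\Lambda/(8\sqrt R)$, and we are done. So assume that $K\le p/4$.

Choose a uniformly random orthonormal system $h_1,\dots,h_r$, independently of $A$. Run the preprocessor once, and run the solver on each $h_i$ with the same string. The expected number of successes is at least $r/2$. Hence at least $r/4$ runs succeed with probability at least $1/3$.

After each run, perform the two further operations $A^T\Delta y$ and $A\Delta x$. If the run has succeeded, these place $A^T\Delta y$ in $U$ and $\Delta x$ in $V$. By (3), we then have $\|\Pi_Eh_i\|\le\epsilon$, and this remains true as $E$ shrinks.

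Now fix the vectors $h_i$ and all random numbers used by the solver. For each of the $2^M$ possible strings, the $r$ runs form a deterministic algorithm with at most $K$ operations. Lemma 8 and the union bound give
$$\tfrac13\le2^M\exp\big(K^2-r\Lambda/32\big).$$
Thus $K^2\ge r\Lambda/32-(M+2)\ge r\Lambda/64$, and so
$$(k+2)^2\ge\frac{\Lambda}{64r}\ge\frac{\Lambda^2}{64R}.\qquad\square$$

**Proof of the lower bound in Theorem 1** Here $p=m$ and $R\le128(M+\Lambda)$, so $R\le4m^2$ when $c_0$ is small. Theorem 9 gives
$$k^*+2\ge\frac{\Lambda}{91\sqrt{M+\Lambda}} .$$
The right-hand side is at least $\log2/(91\sqrt{c_0})$, which exceeds $4$ when $c_0$ is small. Hence $k^*\ge\Lambda/(182\sqrt{M+\Lambda})$. □

## 7 Consequences

### 7.1 The best possible condition number

Theorem 9 holds for every $\epsilon<1$. It therefore also applies to methods that solve only the normal equations, and only crudely.

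**Corollary 10** *Let $n=2m$ and $C_0m\le M\le c_0m^2$. Suppose that a rule assigns to each $A$ and $\Theta$ a string of $M$ bits and a symmetric positive definite preconditioner for $A\Theta A^T$. Suppose that the inverse of the preconditioner can be applied using the string and $q$ basis operations. Then, for $\Theta=I$ and the random matrix, the preconditioned condition number is*
$$\Omega\!\left(\frac{m^2}{(q+1)^2M}\right)$$
*with probability at least $1/4$. Conversely, $\tilde P$ achieves $O(m^2/M)$ with $q=O(1)$, for every $A$ and $\Theta$.*

**Proof** Suppose that the condition number is at most $\kappa$ with probability at least $3/4$. Whenever it is, PCG reaches (7) with $\eta=1/2$ in $O((q+1)\sqrt\kappa)$ operations. Taking $\Delta x=0$ then leaves a squared residual of at most $1-\frac34\|\Pi_Wf\|^2$.

The hypotheses force $m$ to be large, so $\|\Pi_Wf\|^2\ge2/5$ with probability at least $3/4$. The method therefore succeeds with $\epsilon^2=7/10$ with probability at least $1/2$. Theorem 9 gives $(q+1)\sqrt\kappa=\Omega(m/\sqrt M)$.

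The converse is Theorem 5(b), with $r$ a small multiple of $\sqrt M$. □

This bears directly on the question raised in [1]. A basis is specified by $n$ bits, so for $n=2m$ no rule for choosing $B$ can guarantee $\lambda_{\max}=o(m)$. Replacing the entries of $\Theta_B$ by arbitrary positive numbers of $O(\log m)$ bits cannot guarantee a condition number $o(m/\log m)$. On the other hand, a border of $O(\sqrt m)$ columns always gives $O(m)$, and needs no more than $O(m)$ bits.

### 7.2 Linear programming

A method for linear programming need not solve any Newton system. It might pivot, exchange many columns at once, or jump between unrelated bases. The lower bound applies to all such methods.

Let $n=2m$, let $A$ be the random matrix, and let $f$ be an independent standard Gaussian vector. Consider
$$z^*=\min\{f^Tx:\ Ax=0,\ -1\le x_j\le1\text{ for all }j\}.\tag{8}$$
The point $x=0$ is the analytic centre of the feasible region, so a perfectly centred starting point is available.

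**Corollary 11** *Let $m$ be sufficiently large, $0<\delta\le1$ and $M\le c_0m^2$. Suppose that an algorithm has $M$ bits computed from $A$ and performs at most $k$ basis operations. Suppose that, with probability at least $2/3$, it returns a feasible point of (8) with $f^Tx\le\delta z^*$. Then*
$$k+2=\Omega\!\left(\frac{\delta^2m}{\sqrt{M+1+\delta^2m}}\right).$$
*In particular, when $M=0$, attaining any fixed positive fraction of the optimal value takes $\Omega(\sqrt m)$ operations.*

**Proof** By duality, $-z^*=\min_{u\in W}\|f-u\|_1$. Hence $-z^*\le t$ exactly when $\Pi_{W^\perp}f\in t\mathcal P$, where $\mathcal P$ is the convex hull of the vectors $\pm\Pi_{W^\perp}e_j$.

By Carathéodory's theorem, $\mathcal P$ is covered by the $\binom{2m}m$ sets obtained by using only $m$ of the indices $j$. Each has $m$-dimensional volume at most $2^m/m!$. So $\mathcal P$ has volume at most $(8e/m)^m$. The Gaussian density on $W^\perp$ is at most $(2\pi)^{-m/2}$, and therefore
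$$\Pr[-z^*\le m/20]\le\Big(\frac{8e}{20\sqrt{2\pi}}\Big)^m\le2^{-m}.$$
Also $\|f\|\le2\sqrt m$ with probability tending to one, and every feasible $x$ has $\|x\|\le\sqrt{2m}$. Thus, with probability at least $1/2$, the output satisfies $Ax=0$, $x\neq0$ and
$$|f^Tx|\ge\frac{\delta}{60}\,\|f\|\,\|x\| .$$

Take $\Delta y=0$, and let $\Delta x$ be the orthogonal projection of $f$ onto the line through $x$. This is an $\epsilon$-solution with $\epsilon=\exp(-\delta^2/7200)$. The norm of $f$ is independent of its direction and can be treated as one of the solver's random numbers. Theorem 9, with $\Lambda=\delta^2m/7200$, gives the result. □

An optimal basis, together with the active bounds, yields the optimal point in two more operations. So the case $\delta=1$ also bounds the cost of identifying that basis and those bounds. We do not claim a matching upper bound for Corollary 11.

## 8 Conclusions

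We have determined the exchange rate between storage and iterations for methods that access the constraint matrix through products and basis solves. In the ranges stated in Theorem 1, a Newton system costs a number of operations of order $\Lambda/\sqrt{M+\Lambda}$ in the worst case. At fixed accuracy, halving the number of iterations requires about four times the storage.

PCG with a single, suitably bordered basis attains this rate. In the worst case, no use of several bases, of another iteration, or of another stored preconditioner improves on it by more than a constant factor. The reason is that each solve raises the degree of the conditional distribution of the matrix by only one.

Better worst-case guarantees must therefore use more of the constraint matrix than its products and basis solves, or must be restricted to special classes of matrices. Which sparsity structures permit them, and how rounding errors affect the upper bound, are questions that this paper does not address.
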